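# The Threshold for Recovering Complete Samples under Double Censoring and General Coarsening at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an exactly i.i.d. complete sample can be extracted from data coarsened at random by an unknown dominated mechanism, on an arbitrary standard Borel space. The answer is governed by a number $\lambda$ that measures the overlap of the censoring sets. Extraction is possible if and only if $\lambda\le1$ and almost every value can be observed exactly. Its expected cost can be finite if and only if $\lambda<1$ and the mechanism has finite mass. The optimal yield is then $1-\lambda$, and an explicit rule attains it. This yield can be strictly smaller than the yield with a known mechanism. Under double censoring the two coincide, and complete-data guarantees for regression and forecasting carry over.

**Keywords:** Regression function, double censoring, coarsening at random, self-consistency, exact sampling.

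**Contents.** 1. Introduction. 2. Framework of the Study. 3. Construction of the Selection Rule. 4. Exactness and Optimality. 5. Applications. 6. Conclusion.

## 1. Introduction

For a complete i.i.d. sample of $(X,Y)$, much is known about estimating $\mathbb E(Y\mid X=x)$ and forecasting a new response. There are universally consistent estimators, optimal rates [7], and prediction sets with finite-sample coverage [21].

In survival and reliability studies, $Y$ is often seen only when it falls in a random window $(L,R]$. Turnbull [20] extended Efron's self-consistency principle [4] to this setting, and Gu and Zhang [6] developed the asymptotic theory of the resulting estimator.

Regression results have been carried over to censored data one method at a time. Kohler, Máthé and Pintér [11] treated right censoring, and Kebabi, Laroussi and Messaci [10] treated twice censored data. Laroussi and Boustila [12] recently considered least squares with Turnbull weights. Their consistency theorem assumes that $Y$ is bounded and that the probability of exact observation is at least some $b>0$.

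Weighting, transformation [18] and imputation [19] generally leave an error that must be controlled anew for each method. Conformal methods likewise rely on observed censoring times or on censoring weights [2, 22].

This raises a more basic question. Without knowing the censoring law, can one pick out uncensored observations that form an exactly i.i.d. sample of $(X,Y)$? With a known law, rejection sampling does so with yield $b$, in the spirit of inverse sampling in surveys [16]. Under right censoring the censoring sets are nested, and Efron's redistribution to the right suggests a direct sampler. Under double censoring the sets cross, and there is no such ordering. Bernoulli factory theory [9, 13] gives existence criteria for exact simulation with finitely many unknown parameters.

We answer the question for arbitrary families of censoring sets, and find the optimal cost. In general the decisive constant is not $b$. We give an example in which 40% of the responses are uncensored, completely at random, and yet no rule that is valid for unknown mechanisms can be sure to return even one of them.

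The proofs use several existing ideas. The matching in Section 3 is the soft local time construction of Popov and Teixeira [14]. The recursion is analysed in the spirit of coupling from the past [15] and recursive distributional equations [1]. Theorem 4.2 adapts the residual scheme of Keane and O'Brien [9] and uses a representation due to Gill, van der Laan and Robins [5]. Randomly generated alternatives in lower bounds appear in Robins and Ritov [17].

## 2. Framework of the Study

Let $(X,Y)$ have law $P$ on a product $\mathcal X\times\mathcal Y$ of standard Borel spaces, and let $F$ be the law of $Y$. Let $\mathcal C$ be a known family of subsets of $\mathcal Y$, itself a standard Borel space. We assume that the relations $y\in c$ and $c_1\cap\dots\cap c_k\ne\emptyset$ are measurable.

A *mechanism* is a $\sigma$-finite measure $\gamma$ on $\mathcal C$ such that
$$K(y):=1-\gamma\{c:y\in c\}\ge0\qquad\text{for all }y .$$
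Given $(X,Y)=(x,y)$, the *record* $O$ is the point $y$ with probability $K(y)$. Otherwise it is a set $C$, with sub-probability law $1_c(y)\gamma(dc)$. This is coarsening at random [5, 8] in dominated form.

A *model* is a pair $(F,\gamma)$. Its record law is $Q=Q_0+Q_1$, where
$$Q_0(dy)=K(y)F(dy),\qquad Q_1(dc)=F(c)\gamma(dc).$$
Removing from $\gamma$ the sets with $F(c)=0$ does not change $Q$, and we always do so in the model under study. We write $F_c=F(\cdot\mid c)$.

Double censoring, with $L\le R$ and $(L,R)$ independent of $(X,Y)$, is the case where $\gamma$ is the sum of the laws of $(-\infty,L]$ and $(R,\infty)$.

Let $O_1,O_2,\dots$ be i.i.d. records, and write $C_i$ for $O_i$ when it is a set. For $\varepsilon\ge0$, put $g_\varepsilon(c,y)=1_c(y)/(F(c)+\varepsilon)$, and put $g_\varepsilon(o,y)=0$ when the record $o$ is a point. Three constants describe the model.

- **Positivity:** $b=\inf_yK(y)$.
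- **Mass:** $\Gamma=\gamma(\mathcal C)$.
- **Overlap:** $\lambda=\sup_{\varepsilon>0}\lambda_\varepsilon$, where
$$\lambda_\varepsilon=\lim_{n\to\infty}\frac{\mathbb E\Lambda_n^\varepsilon}{n},\qquad \Lambda_n^\varepsilon=\sup_y\sum_{i=1}^n g_\varepsilon(O_i,y).$$

The limit exists by subadditivity. Set $\rho=(1-\lambda)^+$ and
$$a_\varepsilon=1-\sup_y\mathbb E g_\varepsilon(O,y),\qquad \beta_\varepsilon=\int\frac{\varepsilon}{F(c)+\varepsilon}\,\gamma(dc).$$
As $\varepsilon\downarrow0$ we have $a_\varepsilon\downarrow b$, so $\lambda\ge1-b$ and $\rho\le b$. If $\Gamma<\infty$, then $0\le\lambda_0-\lambda_\varepsilon\le\beta_\varepsilon\to0$, so $\lambda=\lambda_0$.

A *rule* reads the records one at a time and may use independent randomization. It selects distinct indices $I_1,I_2,\dots$ of uncensored records already read. Let $N_m\le\infty$ be the number of records read when the $m$th selection is made. The rule is *sound* if, for every model, every $m$ and every measurable $E$,
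$$\mathbb P\big(N_m<\infty,\ (Y_{I_1},\dots,Y_{I_m})\in E\big)\le F^{\otimes m}(E).\tag{2.1}$$
It is *exact* at a model if all $N_m$ are almost surely finite and the selected values are i.i.d. with law $F$. A sound rule is exact wherever all $N_m$ are almost surely finite.

Soundness is a weak requirement. A rule that is exact at all models with $b>0$ is sound: apply it to $(F,(1-\eta)\gamma)$, restrict to $\{N_m\le n\}$, and let $\eta\to0$ and then $n\to\infty$.

Covariates need no separate treatment. Given all the records, the covariates of the uncensored individuals are independent with laws $P(dx\mid Y_i)$. Hence (2.1) also holds for the selected pairs, with $P$ in place of $F$.

## 3. Construction of the Selection Rule

The self-consistency equation reads
$$F=Q_0+\int F_c\,Q_1(dc).$$
It says that replacing each set $c$ by a draw from $F_c$ restores the law $F$. We obtain these draws from *donors*, which are themselves produced by the same procedure.

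**Completing a block.** Consider a finite block of records whose sets are $c_1,\dots,c_r$, and a sequence of donors $Y_1',Y_2',\dots$. Give the donors the arrival times $t_1<t_2<\cdots$ of a fresh unit Poisson process. Start from $G_0\equiv0$. For $i=1,\dots,r$, put
$$s_i=\min\{t_d-G_{i-1}(Y'_d):Y_d'\in c_i,\ d\text{ not yet assigned}\},\qquad G_i=G_{i-1}+s_i1_{c_i},\tag{3.1}$$
and replace $c_i$ by the minimizing donor. Uncensored records are left in place.

Donors are requested one at a time. We stop at the first $T\ge0$ for which (3.1), run on donors $1,\dots,T$ alone, serves every set and gives $\sup_yG_r(y)<t_{T+1}$. Unassigned donors are discarded.

**The cascade.** There are stations $0,1,2,\dots$, each with an initially empty queue. When station $k$ is asked for an observation, it hands over the first one in its queue. If the queue is empty, it first opens its next block. For its $j$th block, it reads $j$ new records, completes them with donors requested from station $k+1$, and queues the $j$ results in their original order.

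The selected observations are those handed over by station $0$. They are distinct uncensored observations. The cascade has no tuning parameter and uses no knowledge of $F$ or $\gamma$.

## 4. Exactness and Optimality

Consider the following conditions on a model.

- $H_1$: $\Gamma<\infty$ and $\lambda<1$.
- $H_2$: $K(Y)>0$ almost surely and $\lambda\le1$.

### 4.1. The optimal cost

**Theorem 4.1.**

(a) *The cascade is sound. Under $H_1$ it is exact, and*
$$\mathbb E\left|\frac{N_m}{m}-\frac1{1-\lambda}\right|\xrightarrow[m\to\infty]{}0 .$$

(b) *If $\Gamma<\infty$, every sound rule satisfies $\mathbb EN_m\ge m/\rho$ for all $m$. Moreover, for each $\kappa>\rho$, the probability $\mathbb P(N_{\lceil\kappa n\rceil}\le n)$ tends to zero exponentially in $n$.*

(c) *If $\Gamma=\infty$, every sound rule has $\mathbb EN_1=\infty$.*

*In particular, a finite expected cost is achievable if and only if $H_1$ holds.*

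**Proof.** There are six steps.

**First step: one block.** Complete $j$ i.i.d. records with independent i.i.d. donors of law $F$. Condition on the records, and first run (3.1) on all the donors.

The points $(Y_d',t_d)$ form a Poisson process with intensity $F\otimes dt$. Its lowest point over $c_1$ has an exponential height $s_1$ of rate $F(c_1)$ and an independent position of law $F_{c_1}$. Delete this point, and lower the other points over $c_1$ by $s_1$. The restrictions to $c_1$ and to its complement are independent. By the strong Markov property, the result is therefore a Poisson process with the same intensity, independent of the deleted point. Its heights are $t_d-G_1(Y_d')$.

By induction, the assigned donors are independent with laws $F_{c_i}$, and the variables $F(c_i)s_i$ are independent standard exponentials. Since $F_c(dy)Q_1(dc)=1_c(y)F(dy)\gamma(dc)$, we obtain:
$$\text{the pairs (record, completed value) are i.i.d. copies of }(O,Y).\tag{4.1}$$

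If the stopping condition holds at $T$, a later donor $d$ lying in $c_i$ has $t_d-G_{i-1}(Y_d')>s_i$. The stopped run thus agrees with the full run. Conversely, every donor assigned in the full run has $t_d\le\|G_r\|_\infty$. Hence
$$T=\#\{d:t_d\le\|G_r\|_\infty\}<\infty .$$
Given the records and arrival times, $T$ is a stopping time of the donor sequence. The donors after $T$ are therefore again i.i.d. and independent of the block.

Now let $\Gamma<\infty$ and $\tau_j=\mathbb ET$. We can write $G_r=\sum_{i\le j}\xi_i\,g_0(O_i,\cdot)$, where the $\xi_i$ are standard exponentials independent of each other and of the records. Thus
$$\|G_r\|_\infty\le\int_0^\infty\Big\|\sum_{i:\,\xi_i>s}g_0(O_i,\cdot)\Big\|_\infty ds .$$
The set of $s$ at which exactly $n$ of the $\xi_i$ exceed $s$ has expected length $1/n$. Consequently
$$\mathbb E\|G_r\|_\infty\le\sum_{n=1}^j\frac{\mathbb E\Lambda_n^0}{n}=(\lambda+o(1))j .$$
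For each $\delta>0$, the variable $\sup_t\big(\#\{d:t_d\le t\}-(1+\delta)t\big)$ has finite mean. It follows that
$$\tau_j<\infty,\qquad \limsup_{j\to\infty}\tau_j/j\le\lambda .\tag{4.2}$$

**Second step: the cascade is sound.** Each block reads fresh records. Without changing the law of the run, we may therefore give station $k$ its own independent array $\mathcal O_k$ of records and arrival times.

By the first step, a station supplied with an independent i.i.d. donor sequence of law $F$ produces an i.i.d. sequence of law $F$. Kolmogorov's extension theorem then gives sequences $\mathbf Y^0,\mathbf Y^1,\dots$ such that, for every $k$:

- $\mathbf Y^k$ is i.i.d. with law $F$ and independent of $\mathcal O_0,\dots,\mathcal O_{k-1}$;
- $\mathbf Y^k$ is obtained by completing the successive blocks of $\mathcal O_k$ with the donors $\mathbf Y^{k+1}$.

Run the actual cascade on the same arrays. By induction on the order in which blocks are finished, every finished block of station $k$ equals the corresponding segment of $\mathbf Y^k$. On $\{N_m<\infty\}$, the selected values are thus the first $m$ terms of $\mathbf Y^0$. This proves (2.1).

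**Third step: the cost of the cascade.** Assume $H_1$, so that $b\ge\rho>0$. In the construction above, let $T_{k,j}$ be the number of donors requested by block $j$ of station $k$. Put $D_0=m$ and
$$B_k=\min\Big\{B\ge0:\frac{B(B+1)}2\ge D_k\Big\},\qquad n_k=\frac{B_k(B_k+1)}2,\qquad D_{k+1}=\sum_{j\le B_k}T_{k,j}.$$
Here $D_k$ is the demand on station $k$, and $n_k$ is the number of records it reads. We have $n_k-B_k\le D_k$ and $n_k\le2D_k$. If some $D_k$ vanishes, the actual cascade makes $m$ selections and $N_m=\sum_kn_k$.

Run stations $0,\dots,k-1$ on demand, with $\mathbf Y^k$ as their source. Whether they request more than $d$ terms depends only on their arrays and on the first $d$ terms. Hence $\{B_k\ge j\}$ is determined by those arrays and the first $j-1$ blocks of station $k$. It is independent of $T_{k,j}$, and so
$$\mathbb ED_{k+1}=\mathbb E\sum_{j\le B_k}\tau_j .\tag{4.3}$$

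Next condition on $\mathbf Y^k,\mathcal O_0,\dots,\mathcal O_{k-1}$, which determine $D_k$ and $n_k$. By (4.1), the records of station $k$ are conditionally independent, and each is uncensored with probability at least $b$. If the first $n_k$ are uncensored, then $D_{k+1}=0$. Therefore
$$\mathbb E\big[b^{n_k};D_k>0\big]\le\mathbb P(D_k>0,\ D_{k+1}=0).\tag{4.4}$$

Fix $0<\delta<\rho$. By (4.2), there is a constant $A$ such that, for every $B\ge1$ and $n=B(B+1)/2$,
$$B+\sum_{j\le B}\tau_j\le(\lambda+\delta)n+A\,b^{n}.$$
Indeed, the last term is needed for only finitely many $B$. Combining this with (4.3) and (4.4) gives
$$\mathbb ED_{k+1}\le\mathbb ED_k-(\rho-\delta)\,\mathbb En_k+A\,\mathbb P(D_k>0,\ D_{k+1}=0),$$
where all expectations are finite by induction. The events in the last term are disjoint as $k$ varies. Summing over $k$, we find
$$\sum_k\mathbb En_k\le\frac{m+A}{\rho-\delta}.$$
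Thus $D_k$ eventually vanishes almost surely, the cascade is exact, and
$$\limsup_{m\to\infty}\mathbb EN_m/m\le1/\rho .\tag{4.5}$$

**Fourth step: a lower bound for a fixed mechanism.** We show that, for every sound rule, every model and every $0<\varepsilon\le1$,
$$\mathbb P(N_m\le n)\le\exp\left(-\frac{\varepsilon\,\big((m-na_\varepsilon)^+\big)^2}{32n}\right).\tag{4.6}$$
We may assume $m\le n$. Fix $y^*\in\mathcal Y$, and write $g=g_\varepsilon(\cdot,y^*)$ and $a=1-\int g\,dQ$.

Keep $\gamma$ but change the population. With probability $\eta\le1/2$, an individual has response $y^*$ and carries a mark. Otherwise it is unmarked and its response has law $F$. Treating the mark as a covariate, soundness shows that the probability of making $m$ selections, all unmarked, is at most $(1-\eta)^m$.

That event occurs if $N_m\le n$ and none of the first $n$ individuals is both marked and uncensored. The record law, restricted to individuals who are not both marked and uncensored, is
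$$(1-\eta)Q+\eta1_c(y^*)\gamma(dc)\ \ge\ (1-\eta+\eta g)\,Q .$$
Put $W=\prod_{i\le n}(1-\eta+\eta g(O_i))$. In the original model we therefore have $\mathbb E[W;N_m\le n]\le e^{-\eta m}$.

Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, and $\int(g-1)^2dQ\le2/\varepsilon$, we also have $\mathbb EW^{-1}\le\exp(n\eta a+4n\eta^2/\varepsilon)$. By the Cauchy–Schwarz inequality,
$$\mathbb P(N_m\le n)^2\le\exp\big(-\eta(m-na)+4n\eta^2/\varepsilon\big).$$
Taking $\eta=\varepsilon(m-na)^+/(8n)$ and optimizing over $y^*$ proves (4.6).

Such tail bounds imply bounds in expectation. Suppose that $\mathbb P(N_{\lceil\kappa n\rceil}\le n)\to0$ for all sound rules. Then every sound rule satisfies
$$\mathbb EN_m\ge m/\kappa\quad\text{for all }m.\tag{4.7}$$
Otherwise, restart the rule on fresh records after every $m$ selections. The new rule is sound, and it violates the tail bound by the law of large numbers. In particular, (4.6) gives $\mathbb EN_m\ge m/b$.

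**Fifth step: replacing $b$ by $\rho$.** Let $\Gamma<\infty$, and fix $m,n,\varepsilon$. Draw auxiliary records $O_1,\dots,O_M$ from $Q$, and define
$$\gamma_{M,\theta}=(1-\theta)\gamma+\frac\theta M\sum_{i\le M:\ O_i\text{ a set}}\frac{\delta_{C_i}}{F(C_i)},\qquad0\le\theta\le1 .$$
The function $\theta\mapsto\sup_y\gamma_{M,\theta}\{c:y\in c\}$ is continuous. It is at most $1$ at $\theta=0$ and equals $\Lambda_M^0/M$ at $\theta=1$. Let $\theta_M$ be the largest $\theta$ at which it is at most $1$.

Then $(F,\gamma_{M,\theta_M})$ is a model, and its constant $a_\varepsilon$ is at most
$$\Big(1-\frac{\Lambda^0_M}{M}\Big)^++\int\frac{\varepsilon}{F(c)+\varepsilon}\,\gamma_{M,\theta_M}(dc).$$
By Kingman's subadditive ergodic theorem and the law of large numbers, this tends almost surely to $\rho+\beta_\varepsilon$.

Define signed measures on the record space by $\nu_o=F$ when $o$ is a point and $\nu_c=F-F_c+\delta_c$ when $c$ is a set. Their total variation is at most $3$, and $\mathbb E\nu_O=Q$. The record law of the model above is $Q_{M,\theta_M}$, where
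$$Q_{M,\theta}=\frac1M\sum_{i\le M}\big((1-\theta)Q+\theta\nu_{O_i}\big).$$

Let $\varphi$ be the conditional probability of $\{N_m\le n\}$ given the first $n$ records. For fixed $\theta$, the integral $\int\varphi\,dQ_{M,\theta}^{\otimes n}$ is a V-statistic with bounded kernel, so it tends almost surely to $\int\varphi\,dQ^{\otimes n}$. It is a polynomial in $\theta$ of degree at most $n$, so the convergence is uniform on $[0,1]$.

Apply (4.6) to $(F,\gamma_{M,\theta_M})$ and let $M\to\infty$. We obtain (4.6) for the original model, with $\rho+\beta_\varepsilon$ in place of $a_\varepsilon$. Since $\beta_\varepsilon\to0$, this and (4.7) prove (b).

Under $H_1$, part (b) gives $\mathbb E(1/\rho-N_m/m)^+\to0$. Together with (4.5), this completes (a).

**Sixth step: infinite mass.** Suppose that a sound rule has $\mathbb EN<\infty$, where $N=N_1$ and $I=I_1$. We show that $\Gamma<\infty$. The fourth step gives $b>0$. Since $Y_I$ has law $F$,
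$$\sum_i\mathbb P(I=i\mid O_i=y)=1/K(y)\ge1\qquad\text{for }F\text{-almost every }y.\tag{4.8}$$

Fix $c\in\mathcal C$ with $F(c)>0$, and let $E=\{N<\infty,\ Y_I\notin c\}$. For $0<\eta\le bF(c)$, the measure $\gamma+\eta\delta_c/F(c)$ is a mechanism, with record law $Q^\eta=Q+\eta(\delta_c-F_c)$. The probability of $E$ is at most $1-F(c)$ under $Q^\eta$, and equals $1-F(c)$ under $Q$.

Let $\mathbb P^{i,\nu}_\eta$ make the records independent, with law $Q$ before position $i$, law $\nu$ at position $i$, and law $Q^\eta$ afterwards. Replacing $Q^\eta$ by $Q$ one position at a time gives
$$\sum_i\Big(\mathbb P_\eta^{i,\delta_c}(E,N\ge i)-\mathbb P_\eta^{i,F_c}(E,N\ge i)\Big)\le0 .$$
This telescoping is valid because the remainder after $i$ positions is at most $\mathbb P(N>i)$, and the $i$th terms are at most $\mathbb P(N\ge i)$.

Under $\mathbb P_\eta^{i,F_c}$, the event $\{I=i\}$ is almost surely contained in $\{N\ge i\}\setminus E$. Hence
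$$\sum_i\mathbb P_\eta^{i,\delta_c}(E,N\ge i)+\sum_i\mathbb P_\eta^{i,F_c}(I=i)\le\mathbb EN .$$
Restrict all events to $\{N\le n\}$, let $\eta\to0$, and then let $n\to\infty$. Using (4.8), we get
$$\sum_i\mathbb P_0^{i,\delta_c}\big(\{N\ge i\}\setminus E\big)\ge1 .$$

Choose $i_0\ge1$, independent of $c$, with $\sum_{i>i_0}\mathbb P(N\ge i)\le1/2$. Put $t=1/(4i_0F(c))$. If $E$ fails, then either $N>t$ or one of the first $\lfloor t\rfloor$ records is a point of $c$. The latter event has probability at most $tF(c)$. Thus $\sum_{i\le i_0}\mathbb P_0^{i,\delta_c}(N>t)\ge1/4$, and
$$\sum_{i\le i_0}\mathbb E_0^{i,\delta_c}N\ge\frac1{16\,i_0F(c)} .$$
Integrating against $Q_1(dc)=F(c)\gamma(dc)$ gives $\Gamma\le16\,i_0^2\,\mathbb EN<\infty$. This proves (c). $\square$

### 4.2. The threshold for existence

**Theorem 4.2.** *There is a single sound rule that is exact at every model satisfying $H_2$. At a model that does not satisfy $H_2$, every sound rule has $\mathbb P(N_1=\infty)>0$.*

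**Proof.** There are three steps.

**First step: necessity.** Suppose that a sound rule has $N_1<\infty$ almost surely. Its first selection has law $F$ and lies in $\{K>0\}$, so $K(Y)>0$ almost surely. It remains to show that $\lambda\le1$.

Let $\hat Q_M$ be the empirical law of $M$ records. As in [5], it is the record law of some model. To see this, write $E_i$ for $\{Y_i\}$ or $C_i$, according to the type of the record. Let $F'$ maximize $\sum_i\log F'(E_i)$ over probability measures. The maximum is attained, since only finitely many cells matter.

Differentiating towards $\delta_y$ gives $M^{-1}\sum_i1_{E_i}(y)/F'(E_i)\le1$ for all $y$. The left side has $F'$-integral one, so equality holds $F'$-almost everywhere. Hence
$$\gamma'=\frac1M\sum_{i:\,O_i\text{ a set}}\frac{\delta_{C_i}}{F'(C_i)}$$
is a mechanism, and $(F',\gamma')$ has record law $\hat Q_M$.

Fix $\varepsilon>0$, and choose $n$ with $\mathbb P(N_1>n)<\varepsilon$. Let $V_M(c)$ be the probability of $\{N_1\le n,\ Y_{I_1}\notin c\}$ when the records are drawn from $\hat Q_M$. Soundness gives $F'(c)\le1-V_M(c)$. Since $\gamma'$ is a mechanism,
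$$\frac{\Lambda^\varepsilon_M}{M}\le1+\frac1{\varepsilon M}\#\{i:O_i\text{ a set},\ 1-V_M(C_i)>F(C_i)+\varepsilon\}.$$

Given $O_1=c$, the law of large numbers for bounded V-statistics shows that $1-V_M(c)$ converges to a limit at most $F(c)+\mathbb P(N_1>n)$. By exchangeability, the last term in the display has expectation tending to zero. Hence $\lambda_\varepsilon\le1$ for every $\varepsilon>0$.

**Second step: estimable lower bounds for $1/K$.** Let $v(Q,z)$ be a bounded function of the record law and an auxiliary variable $z$. Call it *estimable* if, for every $\delta>0$, some bounded measurable function $\hat v(z)$ of $z$ and a fixed finite number of records satisfies
$$\mathbb E|\hat v(z)-v(Q,z)|\le\delta\qquad\text{for all models and all }z.$$
Bounded measurable functions of $z$ are estimable. Integrating a coordinate of $z$ against $Q$ preserves estimability, by averaging over fresh records. So does applying to finitely many estimable functions a bounded map that is uniformly continuous, uniformly in $z$, on a box containing their ranges.

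We construct estimable functions $v_0\le v_1\le\cdots$ such that
$$v_k(Q,y)\le1/K(y)\ \text{ in every model},\qquad v_k(Q,y)\uparrow1/K(y)\ \text{ under }H_2.\tag{4.9}$$

Let $\mathcal U$ consist of the nonnegative rational-valued simple functions over a countable algebra generating the Borel sets of $\mathcal Y$. Take $u\in\mathcal U$, a rational $\varepsilon>0$ and an integer $n\ge1$. Put $\mu=uQ_0$, $f(c)=\mu(c)+\varepsilon$, and
$$h(y)=\int\frac{1_c(y)}{f(c)}\,Q_1(dc),\qquad \bar h=\mathbb E\sup_y\frac1n\sum_{i\le n:\,O_i\text{ a set}}\frac{1_{C_i}(y)}{f(C_i)}\ \ge\ \sup_yh(y).$$
On the record space, define $\chi(y)=\sqrt{u(y)(1-h(y))^+}$ and $\chi(c)=\sqrt{\mu(c)/f(c)}$. Finally, put
$$e=(\bar h-1)^++|\mu(\mathcal Y)-1|+\int|\chi-1|\,dQ,\qquad e'=e+\sqrt{2e(1+e)} .$$
The quantities $f,h,\bar h,\chi,e,e'$ are estimable.

To compare $u$ with $1/K$, define $Q$-almost everywhere
$$\phi(y)=\frac{(1-h(y))^+}{K(y)},\quad\phi(c)=\frac{F(c)}{f(c)},\qquad\psi(y)=u(y)K(y),\quad\psi(c)=\frac{\mu(c)}{F(c)} .$$
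Then $\sqrt{\phi\psi}=\chi$, and Fubini's theorem gives
$$\int\phi\,dQ\le\int\big((1-h)^++h\big)\,dF\le\max(1,\bar h),\qquad\int\psi\,dQ=\mu(\mathcal Y).$$
Hence $\int(\sqrt\phi-\sqrt\psi)^2dQ\le2e$. By the Cauchy–Schwarz inequality, $\int|\psi-\chi|\,dQ\le\sqrt{2e(1+e)}$. In every model, therefore,
$$\int|uK-1|\,dQ_0\le e' .$$

For an integer $U\ge1$, we have $\min(u,U)\le1/K+U|uK-1|$. Integrating over $\mathcal Y\setminus c$ against $Q_0$ gives
$$\bar F(c):=1-\int_{\mathcal Y\setminus c}\min(u,U)\,dQ_0+Ue'+\frac1U\ \ge\ F(c)+\frac1U .$$
It follows that
$$v(Q,y):=\left(1+\frac1U-\int\frac{1_c(y)}{\bar F(c)}\,Q_1(dc)\right)^{-1}$$
is estimable and at most $1/K(y)$. Enumerate the choices of $(u,\varepsilon,n,U)$, and let $v_k$ be the maximum of the first $k+1$ resulting functions.

Now assume $H_2$, so that $F=Q_0/K$. Let $\varepsilon\to0$, choosing $u$ with $\int|u-1/K|\,dQ_0\le\varepsilon/2$. Then $F(c)+\varepsilon/2\le f(c)\le F(c)+2\varepsilon$. Since $\lambda_{\varepsilon/2}\le1$, we can choose $n$ with $\bar h\le1+\varepsilon$.

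Along this sequence, $h\to1-K$ pointwise and $\chi\to1$ in $Q$-measure. Also $\int\chi^2dQ\le\mu(\mathcal Y)+1$ stays bounded. Thus $e'\to0$, and for fixed $U$,
$$\bar F(c)\longrightarrow1+\frac1U-\int_{\mathcal Y\setminus c}\min(1/K,U)\,dQ_0 .$$
This limit decreases to $F(c)$ as $U\to\infty$. Bounded convergence followed by monotone convergence proves (4.9).

**Third step: the rule.** We make one selection in stages $k=0,1,\dots$. Stage $k$ reads one candidate record and finitely many auxiliary records. If the candidate is a point $y$, it is selected with a probability $\alpha_k(y)$ computed from the auxiliary records. If no selection is made, the next stage begins.

Write $q_k(y)=\mathbb E\alpha_k(y)$ and
$$\pi_k=\prod_{i<k}\Big(1-\int q_i\,dQ_0\Big),\qquad\sigma_k=\sum_{i<k}\pi_iq_i .$$
Then $\pi_k$ is the probability of reaching stage $k$, and $\sigma_kQ_0$ is the sub-probability law of a selection made earlier.

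The function $\sigma_k$ depends only on the earlier stages and is estimable. Choose an estimator $\hat d_k$ of $v_k-\sigma_k$ with mean absolute error at most $2^{-k}$, and define
$$\alpha_k=\tfrac14\min\big(1,\hat d_k^{\,+}\big).$$

On $\{K>0\}$, put $w_k=1/K-\sigma_k$. We claim that $w_k\ge2^{-k}$. This is clear for $k=0$. If it holds at $k$, then $q_k\le(w_k+2^{-k})/4\le w_k/2$, and so $w_{k+1}\ge w_k/2$. Hence $\sigma_kQ_0\le F$ in every model.

Under $H_2$, we have $\pi_k=\int w_k\,dQ_0$. Let $w_\infty$ and $\pi_\infty$ be the decreasing limits. By (4.9), $q_k\to\frac14\min(1,w_\infty)$. If $\pi_\infty>0$, then $\sum_kq_k\le1/(\pi_\infty K)<\infty$, which forces $w_\infty=0$. Dominated convergence then gives $\pi_\infty=0$, a contradiction.

Thus, under $H_2$, a selection is made almost surely. Restarting on fresh records after each selection gives the required rule. $\square$

## 5. Applications

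### 5.1. Vapnik–Chervonenkis families

Suppose that $\mathcal C$ has finite VC dimension. Then so does the dual family $\{\{c:y\in c\}:y\in\mathcal Y\}$, and the uniform law of large numbers applies to the bounded functions $g_\varepsilon(\cdot,y)$ for $\varepsilon>0$; see [3]. Hence $\lambda_\varepsilon=1-a_\varepsilon$, and
$$\lambda=1-b .\tag{5.1}$$

Exact extraction is then possible if and only if $K(Y)>0$ almost surely. When $\Gamma<\infty$, the optimal yield is $b$. This covers partly interval-censored data, censoring by boxes of positive probability in $\mathbb R^d$, and all missing-at-random mechanisms on finite spaces, monotone or not.

### 5.2. Regression and forecasting with double censoring

Let $(L,R)$ be independent of $(X,Y)$. The framework of [12] states independence given $X$, but its marginal weights rely on this stronger form. Put
$$J=\{t:\mathbb P(Y\le t)>0,\ \mathbb P(Y\ge t)>0\}.$$

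Every half-line that meets $J$ has positive $F$-probability, so $K(t)=\mathbb P(L<t\le R)$ on $J$. A half-line of positive probability that contains a point outside $J$ also contains the points of $J$ sufficiently near the corresponding end. By Fatou's lemma,
$$b=\inf_{t\in J}\mathbb P(L<t\le R).$$
For continuous laws, this is the constant of [12] with the infimum taken over $J$. Moreover, $\Gamma\le2$ and (5.1) holds.

**Corollary 5.1.** *Under double censoring with an unknown censoring law, the following statements hold.*

1. *Suppose that $K(Y)>0$ almost surely. Every regression estimator that is strongly consistent for $P$ with complete data remains so when applied to the pairs selected from the first $n$ records by the rule of Theorem 4.2.*
2. *Let $0<\kappa<b$. The first $\lfloor\kappa n\rfloor$ pairs selected by the cascade are exactly i.i.d. with law $P$, and they are obtained within $n$ records with probability tending to one. No sound rule achieves this for $\kappa>b$.*
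3. *Take a prediction set based on $m$ complete pairs with coverage at least $1-\alpha$. Apply it to the output of the cascade if $N_m\le n$, and return $\mathbb R$ otherwise. The coverage is at least $1-\alpha$ for every $n$ and every censoring law. If $m\le\kappa n$ with $\kappa<b$, the fallback is used with probability tending to zero.*

**Proof.** In (1), the selected sequence is i.i.d. with law $P$, and the number selected by time $n$ tends to infinity almost surely. Statement (2) follows from Theorem 4.1 and (5.1). For (3), integrate the conditional probability of missing an independent new response against (2.1), and use (2). $\square$

Applied to the strongly universally consistent least squares estimators of [7, Chapter 10], statement (1) gives almost sure $L_2$ convergence for $X\in\mathbb R^d$ whenever $\mathbb EY^2<\infty$ and $K(Y)>0$ almost surely. No boundedness, continuity or uniform positivity is needed. For example, the Weibull censoring laws simulated in [12] have $K>0$ on $(0,\infty)$, although $K(0+)=0$. Statement (2) transfers every complete-data rate in probability and every limit distribution, at sample size $\lfloor\kappa n\rfloor$.

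### 5.3. Comparison of known and unknown mechanisms

If $\gamma$ is known and $b>0$, accepting an uncensored value $y$ with probability $b/K(y)$ gives yield $b$. This is optimal by (4.6), whose proof keeps $\gamma$ fixed. For mechanisms of finite mass, the loss of yield from not knowing $\gamma$ is therefore exactly $b-\rho$.

This loss can be positive. Let $Y$ be a nondegenerate centred stationary Gaussian process, viewed in $\mathcal Y=C[0,1]$. With probability $1-p$ the whole path is recorded. With probability $p$ we record only an independent uniform time and whether the path is positive at that time.

Here $K\equiv1-p$ and every censoring set has probability $1/2$. Finitely many sign constraints at distinct times are always compatible, so $\Lambda_n^0$ is twice the number of censored records. Hence $\lambda=\Gamma=2p$, and the two theorems give the following table.

| Censoring probability | Known mechanism | Unknown mechanism |
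|---|---|---|
| $p<1/2$ | yield $1-p$ | yield $1-2p$ |
| $p=1/2$ | yield $1/2$ | exact extraction, with infinite expected cost |
| $1/2<p<1$ | yield $1-p$ | no sound rule is exact |

## 6. Conclusion

For dominated coarsening at random, the overlap $\lambda$ sets the threshold for recovering an exact complete sample. Below the threshold, and for mechanisms of finite mass, the optimal yield is $1-\lambda$. Under double censoring, this yield is the smallest probability of exact observation.

The results have three limitations. The start-up cost of the cascade depends on the model and may be large, and the rule of Theorem 4.2 is an existence construction. For one particular target, a method that also uses the discarded records may be more efficient. Finally, censoring sets of probability zero, which arise when censoring depends on a continuous covariate, lie outside the framework.
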